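\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Variational Contraction Condition for Finite-Horizon Multi-Population Regularized Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the main theorem of Ayd{\i}n and Ba\c{s}ar on discounted regularized multi-population mean-field games (MFGs) with finite state and action spaces. Under their Lipschitz assumptions, the errors of the equilibrium iteration with horizon $T$ are majorized by a nonnegative matrix $\mathcal S_T$. The theorem states that $\lim_T\rho(\mathcal S_T)<1$ exactly when an explicit function of one variable takes a value below $1$. The original proof uses generating functions and singularity analysis. Ours uses the Perron--Frobenius theorem, Fatou's lemma, and one induction, which improves a geometric lower bound on a positive supersolution. It also yields the formula for $\lim_T\rho(\mathcal S_T)$, a formula of a type known for nonnegative block Toeplitz matrices.
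\end{abstract}

\section{Introduction}

In this work, we revisit the horizon-independent contraction condition of Ayd{\i}n and Ba\c{s}ar \cite{AB} for discrete-time regularized MFGs with $N$ populations. For finite state and action spaces and Lipschitz costs and transitions (Assumption~\ref{ass} below), they majorize one step of the equilibrium iteration by a nonnegative matrix $\mathcal S_T$ of order $N(T-1)$. Their main theorem \cite[Theorem 4]{AB} characterizes the inequality $\lim_T\rho(\mathcal S_T)<1$ by a scalar minimization problem. When it holds, the iteration converges for every horizon \cite[Theorem 3]{AB}.

The theorem rests on the identity $\lim_T\rho(\mathcal S_T)=\inf_r\rho(B(r))$, where $B(r)$ is an explicit $N\times N$ matrix. Geometric test vectors give the inequality $\le$, and the difficulty is the reverse inequality. In \cite{AB}, it is proved by constructing an exact eigenvector $u$ for the infinite horizon, which takes uniform tail estimates. The generating functions of $u$ are then continued meromorphically, and their dominant pole is analyzed to show that the ratios $u_i(k+1)/u_i(k)$ converge.

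We need neither an exact eigenvector nor its asymptotics. A supersolution $u$ at the level $\lambda=\lim_T\rho(\mathcal S_T)$ suffices, and Fatou's lemma provides one. If $u(k)$ is bounded below by a geometric sequence with ratio $r$, then substituting this bound repeatedly into the supersolution inequality gives a geometric lower bound with ratio $r\rho(B(r))/\lambda$. If $\lambda$ were smaller than $\inf_r\rho(B(r))$, the ratio could be raised past $1/\beta_{\max}$, where $\beta_{\max}$ is the largest discount factor. This is impossible because the discounted sums of $u$ are finite.

\subsection{Literature Review}

The closest work is \cite{AB}, from which we take the model and the statements. The geometric test vectors in Step~1 and the rank-one calculation at the end of Step~3 are also theirs, as is the idea of passing to a limit of normalized Perron vectors. We reprove everything we use. The single-population problem is treated by Ayd{\i}n, Ba\c{s}ar and Saldi \cite{ABS}, and a continuous-time analogue by Yan, Ayd{\i}n and Ba\c{s}ar \cite{YAB}.

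Once its coordinates are ordered by time, $\mathcal S_T$ is block Toeplitz with symbol $B(r)$. In this form, the limit identity predates its use in MFGs. Elsner and Friedland \cite{EF} proved it for general nonnegative block Toeplitz matrices under irreducibility assumptions. In queueing theory, block tridiagonal versions appear in Kijima \cite{Ki}, Miyazawa \cite[Lemma 2.3]{Mi} and Ozawa \cite[Lemma 2.6]{Oz}, and Li and Zhao \cite{LZ} study the radius of convergence of block Hessenberg transition matrices. Ozawa's proof, which allows countably infinite blocks, goes through minimal solutions of quadratic matrix equations and a Wiener--Hopf factorization. Our argument needs no matrix equation or factorization, and uses none of these results. Our comparison of methods is with \cite{AB} and \cite{Oz}; in particular, we have not examined the proof in \cite{EF}.

Supersolutions are a classical tool for countable nonnegative matrices \cite{VJ}, and obtaining one as a lower limit is a standard device; see, for example, the proof of \cite[Lemma 2.1]{Mi}. Improving a lower bound until it becomes impossible is a familiar strategy in Liouville-type theorems for elliptic inequalities. We have not seen it applied to this limit identity.

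\subsection{Contributions}

The contribution is the proof, not the statements.
\begin{enumerate}
\item In Section~\ref{sect:main}, we prove both directions of \cite[Theorem 4]{AB} and the limit formula \cite[Proposition 1]{AB}, for any number of populations with possibly different discount factors. Lemmas~\ref{lem:super} and~\ref{lem:key} replace the tail estimates and the complex analysis of \cite[Sections 4.3 and 4.4]{AB}.
\item We deduce the convergence result \cite[Theorem 3]{AB}. The Lipschitz estimate linking the game to $\mathcal S_T$ is needed only for this deduction, and it is proved in Appendix~\ref{app}.
\end{enumerate}

\section{Preliminaries}

Let $X$ and $A$ be finite state and action spaces, and let $[N]=\{1,\dots,N\}$. Population $i\in[N]$ has a cost $c_i(x,a,\tau)$ and a transition kernel $p_i(\cdot\mid x,a,\tau)$, where $\tau\in\mathcal P(X)^N$. It also has a discount factor $\beta_i\in(0,1)$ and a regularizer $\rho_i\Omega_i$, where $\rho_i>0$ and $\Omega_i:\mathcal P(A)\to\mathbb R$ is $1$-strongly convex for $\|\cdot\|_1$.

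\begin{assumption}\label{ass}
For each $i\in[N]$ there are $L_i,K_i>0$, with $\beta_iK_i<2$, such that for all arguments
\[
|c_i(x,a,\tau)-c_i(\tilde x,\tilde a,\tilde\tau)|\le L_i\Delta,
\qquad
\|p_i(\cdot\mid x,a,\tau)-p_i(\cdot\mid\tilde x,\tilde a,\tilde\tau)\|_1\le K_i\Delta,
\]
where $\Delta=\mathbf 1_{\{x\ne\tilde x\}}+2\,\mathbf 1_{\{a\ne\tilde a\}}+\sum_j\|\tau_j-\tilde\tau_j\|_1$.
\end{assumption}

This assumption is in force throughout. Put
\[
\overline L_i=\frac{L_i}{1-\beta_iK_i/2},\qquad
\alpha_i=\frac{\overline L_iK_i}{\rho_i},\qquad
\overline K_i=\frac32K_i+\frac{\alpha_i}{2(1-\beta_i)},\qquad
d_i=\overline K_i-K_i,
\]
and let $\overline K_\infty=\max_id_i$ and $\beta_{\max}=\max_i\beta_i$. The conditions $L_i,K_i>0$ and $\beta_iK_i<2$ are implicit in \cite{AB}, where $\overline L_i$ serves as a Lipschitz constant and $\overline L_iK_i$ as a divisor.

Fix a horizon $T\ge2$ and an initial state measure $\tau_0\in\mathcal P(X)^N$. A \emph{flow} is a sequence $\pmb\tau=(\tau_t)_{t=0}^{T-1}$ in $\mathcal P(X)^N$ starting at $\tau_0$. Given a flow, set $J_{T,i}=0$ and, for $t=T-1,\dots,0$,
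\begin{align*}
q_{t,i}(x,a)&=c_i(x,a,\tau_t)+\beta_i\sum_{y\in X}J_{t+1,i}(y)\,p_i(y\mid x,a,\tau_t),\\
J_{t,i}(x)&=\min_{w\in\mathcal P(A)}\bigl\{\langle q_{t,i}(x,\cdot),w\rangle+\rho_i\Omega_i(w)\bigr\}.
\end{align*}
As in \cite{AB}, the minimum is taken to be attained, which is automatic for continuous $\Omega_i$. The minimizer $\pi_{t,i}(\cdot\mid x)$ is unique by strong convexity. The iteration of \cite[Algorithm 2]{AB} is $\pmb\tau\mapsto\Phi(\pmb\tau)$, where $\Phi(\pmb\tau)_0=\tau_0$ and
\[
\Phi(\pmb\tau)_{t+1,i}=\sum_{x,a}p_i(\cdot\mid x,a,\tau_t)\,\pi_{t,i}(a\mid x)\,\tau_{t,i}(x),\qquad 0\le t\le T-2.
\]
The fixed points of $\Phi$ are the flows of the regularized mean-field equilibria.

Inequalities between vectors are entrywise, and \emph{positive} means that every entry lies in $(0,\infty)$. Define positive $N\times N$ matrices by
\[
(W_0)_{ij}=d_i\mathbf 1_{\{i=j\}}+K_i+\alpha_i,\qquad (W_m)_{ij}=\alpha_i\beta_i^m\quad(m\ge1),
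\]
and let
\[
\mathcal S_T=\begin{bmatrix}
W_1&W_2&\cdots&W_{T-1}\\
W_0&W_1&\cdots&W_{T-2}\\
&\ddots&\ddots&\vdots\\
0&&W_0&W_1
\end{bmatrix}.
\]
This is the matrix $\mathcal S_T$ of \cite[Section 4.1]{AB}, with the coordinates grouped by time instead of by population. The reordering does not change the spectral radius.

\begin{lemma}\label{lem:lip}
For two flows, let $\delta(\pmb\tau,\tilde{\pmb\tau})$ be the vector whose $k$th block is $(\|\tau_{k,i}-\tilde\tau_{k,i}\|_1)_{i\in[N]}$, for $1\le k\le T-1$. Then
$\delta(\Phi(\pmb\tau),\Phi(\tilde{\pmb\tau}))\le\mathcal S_T\,\delta(\pmb\tau,\tilde{\pmb\tau})$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

We use two textbook facts about a nonnegative square matrix $M$ \cite[Chapter 8]{HJ}.
\begin{itemize}
\item \emph{Perron--Frobenius theorem.} If $M\neq0$ is irreducible, then $\rho(M)>0$ and $Mh=\rho(M)h$ for some positive $h$, called a Perron vector.
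\item \emph{Collatz--Wielandt bound.} If $Mx\le\sigma x$ for some positive $x$, then $\rho(M)\le\sigma$.
\end{itemize}
The matrix $\mathcal S_T$ is irreducible, because its first block row and its subdiagonal blocks are positive.

\section{The Variational Contraction Condition for Finite-Horizon MFGs}\label{sect:main}

\subsection{Statements of Main Results}

For $0<r<\beta_{\max}^{-1}$, define the positive matrix
\[
B(r)=\sum_{m\ge0}r^{m-1}W_m=\frac1r\operatorname{diag}(d_1,\dots,d_N)+v(r)\mathbf 1^\top,
\qquad
v_i(r)=\frac{K_i+\alpha_i}{r}+\frac{\alpha_i\beta_i}{1-\beta_ir},
\]
where $\mathbf 1$ is the vector of ones. Write
\[
\lambda_T=\rho(\mathcal S_T),\qquad \mu=\inf_{0<r<\beta_{\max}^{-1}}\rho(B(r)).
\]
An infimum over the empty set is $+\infty$.

\begin{theorem}[{\cite[Theorem 4]{AB}}]\label{thm:main}
The inequality $\lim_{T\to\infty}\rho(\mathcal S_T)<1$ is equivalent to
\begin{equation}\label{eq:cond}
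\inf_{\overline K_\infty<r<\beta_{\max}^{-1}}V(r)<1,
\qquad\text{where}\quad
V(r)=\sum_{i\in[N]}\frac{v_i(r)}{1-d_i/r}.
\end{equation}
\end{theorem}

\begin{theorem}[{\cite[Theorem 3]{AB}}]\label{thm:game}
If \eqref{eq:cond} holds, then for every $T$, every $\tau_0$ and every norm, all sufficiently high iterates of $\Phi$ are contractions. In particular, $\Phi$ has a unique fixed point, and the iteration converges to it from every flow.
\end{theorem}

Both theorems will follow from the next proposition, which we prove in three steps.

\begin{proposition}[{\cite[Proposition 1]{AB}; cf.\ \cite{EF}}]\label{prop}
The sequence $(\lambda_T)_T$ is nondecreasing and converges to $\mu$.
\end{proposition}

For a sequence $x=(x(k))_{k\ge1}$ in $[0,\infty]^N$, set
\begin{equation}\label{eq:S}
(\mathcal Sx)(k)=\sum_{m\ge0}W_m\,x(k-1+m),\qquad k\ge1,\qquad\text{with }x(0):=0.
\end{equation}
Applying $\mathcal S_T$ to a vector amounts to extending it by zeros, applying $\mathcal S$, and keeping the blocks $k<T$.

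\subsection{Step 1: The Upper Bound}

\begin{lemma}\label{lem:upper}
For all $T\ge2$, we have $0<\lambda_T\le\lambda_{T+1}\le\mu$.
\end{lemma}
\begin{proof}
The first $T-1$ blocks of a Perron vector of $\mathcal S_{T+1}$ form a positive vector $x$ with $\mathcal S_Tx\le\lambda_{T+1}x$. Hence $0<\lambda_T\le\lambda_{T+1}$. Next, let $0<r<\beta_{\max}^{-1}$, let $h$ be a Perron vector of $B(r)$, and put $g(k)=r^kh$ for $1\le k<T$. Then
\[
(\mathcal S_Tg)(k)\le\sum_{m\ge0}r^{k-1+m}W_mh=r^kB(r)h=\rho(B(r))\,g(k).
\]
Thus $\lambda_T\le\rho(B(r))$ for all $T$ and $r$.
\end{proof}

In particular, $\lambda_\infty=\lim_T\lambda_T$ exists and lies in $(0,\mu]$.

\subsection{Step 2: Existence of a Positive Supersolution}

\begin{lemma}\label{lem:super}
There is a positive sequence $u$ with $\mathcal Su\le\lambda_\infty u$.
\end{lemma}
\begin{proof}
Let $u^{T}$ be a Perron vector of $\mathcal S_T$ with $u^T_1(1)=1$, extended by zeros. Let $u=\liminf_Tu^T$ entrywise, with values in $[0,\infty]$. Since $(\mathcal Su^T)(k)=\lambda_Tu^T(k)\le\lambda_\infty u^T(k)$ for $T>k$, Fatou's lemma for series gives $\mathcal Su\le\lambda_\infty u$.

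We have $u_1(1)=1$. Every entry of $u$ appears with a positive coefficient in $(\mathcal Su)_1(1)\le\lambda_\infty$, so every entry is finite. The inequalities $\lambda_\infty u(1)\ge W_1u(1)$ and $\lambda_\infty u(k+1)\ge W_0u(k)$ then show successively that $u(1),u(2),\dots$ are positive.
\end{proof}

\subsection{Step 3: Improving a Geometric Lower Bound}

\begin{lemma}\label{lem:key}
If $\lambda>0$ and $\mathcal Su\le\lambda u$ for a positive sequence $u$, then $\lambda\ge\mu$.
\end{lemma}
\begin{proof}
Let $\theta=\mu/\lambda$ and
\[
R=\Bigl\{r>0:\ \inf_{i\in[N],\,k\ge1}r^{-k}u_i(k)>0\Bigr\}.
\]
Dropping terms in \eqref{eq:S} gives, for every $i$,
\[
\lambda u_i(k+1)\ge K_iu_i(k)\quad(k\ge1),\qquad
\lambda u_i(1)\ge\alpha_i\sum_{k\ge1}\beta_i^ku_i(k).
\]
By the first inequality, $R$ contains $\min_iK_i/\lambda$. By the second, $R\subset(0,\beta_{\max}^{-1})$.

Take $r\in R$, and scale a Perron vector $h$ of $B(r)$ so that $u(k)\ge r^kh$ for all $k\ge1$. We claim that, for every $n\ge0$,
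\begin{equation}\label{eq:boot}
u(k)\ge\theta^nr^kh\qquad\text{for all }k>n.
\end{equation}
The case $n=0$ is the choice of $h$. If \eqref{eq:boot} holds for $n$ and $k>n+1$, then it applies to $u(k-1+m)$ for every $m\ge0$, so
\[
\lambda u(k)\ge\sum_{m\ge0}W_m\,u(k-1+m)\ge\theta^nr^kB(r)h\ge\mu\,\theta^nr^kh.
\]
This is \eqref{eq:boot} for $n+1$.

Taking $n=k-1$ gives $u(k)\ge(\theta r)^kh/\theta$ for all $k\ge1$, so $\theta r\in R$. Multiplication by $\theta$ therefore maps the nonempty bounded set $R\subset(0,\infty)$ into itself, which forces $\theta\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Lemma~\ref{lem:upper} gives monotonicity and $\lambda_\infty\le\mu$. Lemmas~\ref{lem:super} and~\ref{lem:key} give $\lambda_\infty\ge\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $0<r<\beta_{\max}^{-1}$. Let $\sigma=\rho(B(r))$, and let $h$ be a Perron vector of $B(r)$ with $\sum_ih_i=1$. The $i$th row of $B(r)h=\sigma h$ reads $(\sigma-d_i/r)h_i=v_i(r)>0$. Hence
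\begin{equation}\label{eq:sec}
\sigma>\frac{\overline K_\infty}{r}
\qquad\text{and}\qquad
\sum_{i\in[N]}\frac{v_i(r)}{\sigma-d_i/r}=1.
\end{equation}
The function $s\mapsto\sum_iv_i(r)/(s-d_i/r)$ is strictly decreasing on $(\overline K_\infty/r,\infty)$. So $\sigma<1$ if and only if $r>\overline K_\infty$ and $V(r)<1$. Consequently, $\mu<1$ is equivalent to \eqref{eq:cond}, and $\mu=\lim_T\rho(\mathcal S_T)$ by Proposition~\ref{prop}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
For $T=1$ there is only one flow, so let $T\ge2$. Under \eqref{eq:cond}, we have $\rho(\mathcal S_T)\le\lambda_\infty<1$, and hence $\mathcal S_T^n\to0$. Lemma~\ref{lem:lip} gives $\delta(\Phi^n(\pmb\tau),\Phi^n(\tilde{\pmb\tau}))\le\mathcal S_T^n\,\delta(\pmb\tau,\tilde{\pmb\tau})$. Thus the Lipschitz constant of $\Phi^n$ tends to $0$ in the $\ell_1$-norm, and therefore in every norm. The flows form a compact set, so Banach's fixed-point theorem gives the remaining assertions.
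\end{proof}

\begin{remark}
Lemma~\ref{lem:key} also gives the necessary condition of \cite[Theorem 5]{AB} for $\mathcal Su=\lambda u$ to have a positive solution. Indeed, $\rho(B(r))$ is continuous in $r$ and is at least $\max_iv_i(r)$, which tends to infinity at both ends of $(0,\beta_{\max}^{-1})$. It therefore takes every value in $[\mu,\infty)$, including $\lambda$. Their condition is \eqref{eq:sec} with $\sigma=\lambda$, written in the variable $z_0=1/r$.
\end{remark}

\section{Conclusion}

We have derived the variational contraction condition of \cite{AB} by comparing a positive supersolution with geometric sequences. The main step works because the blocks of $\mathcal S_T$ are nonnegative, depend only on the time difference, and reach only one step into the past. The argument bypasses the convergence of the ratios of consecutive eigenvector entries, an intermediate result of \cite{AB} that we do not reprove. It does not give a rate for the convergence of $\rho(\mathcal S_T)$, so the question raised in \cite{AB} of a tight lower bound at a fixed horizon is not addressed here.

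\appendix
\section{Proof of Lemma~\ref{lem:lip}}\label{app}

The estimates follow those of \cite[Section 4.1 and Appendix A]{AB}. We use two standard facts.

First, let $\nu,\nu'$ be probability vectors on a finite set, and let $f$ take values in a normed space. Then
\begin{equation}\label{eq:osc}
\Bigl\|\sum_z(\nu(z)-\nu'(z))f(z)\Bigr\|\le\tfrac12\|\nu-\nu'\|_1\max_{z,z'}\|f(z)-f(z')\|,
\end{equation}
because $\nu-\nu'$ is $\frac12\|\nu-\nu'\|_1$ times a difference of two probability vectors.

Second, let $w$ and $w'$ minimize $\langle q,\cdot\rangle+\rho_i\Omega_i$ and $\langle q',\cdot\rangle+\rho_i\Omega_i$ over $\mathcal P(A)$, with minimum values $J$ and $J'$. Then
\begin{equation}\label{eq:min}
|J-J'|\le\|q-q'\|_\infty,\qquad\|w-w'\|_1\le\|q-q'\|_\infty/\rho_i.
\end{equation}
The first bound holds because the two objectives differ by at most $\|q-q'\|_\infty$. For the second, strong convexity shows that each objective exceeds its minimum by at least $\frac{\rho_i}2\|w-w'\|_1^2$ at the other minimizer. Adding these two inequalities gives $\rho_i\|w-w'\|_1^2\le\langle q-q',w'-w\rangle\le\|q-q'\|_\infty\|w-w'\|_1$.

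\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Fix $i$ and omit it from $q$, $J$ and $\pi$. Tildes mark the objects associated with $\tilde{\pmb\tau}$. Let $s_t=\sum_j\|\tau_{t,j}-\tilde\tau_{t,j}\|_1$.

Since $L_i+\beta_iK_i\overline L_i/2=\overline L_i$, backward induction from $J_T=0$, using Assumption~\ref{ass}, \eqref{eq:osc} and \eqref{eq:min}, gives for all $x,x'\in X$
\[
\|q_t(x,\cdot)-q_t(x',\cdot)\|_\infty\le\overline L_i,\qquad|J_t(x)-J_t(x')|\le\overline L_i.
\]
Comparing the two flows in the same way gives
\[
\|J_t-\tilde J_t\|_\infty\le\|q_t-\tilde q_t\|_\infty
\le L_is_t+\tfrac12\beta_iK_i\overline L_is_t+\beta_i\|J_{t+1}-\tilde J_{t+1}\|_\infty,
\]
and hence $\|q_t-\tilde q_t\|_\infty\le\overline L_i\sum_{m=0}^{T-1-t}\beta_i^ms_{t+m}$.

Let $P_t(x)=\sum_a\pi_t(a\mid x)\,p_i(\cdot\mid x,a,\tau_t)$. By \eqref{eq:osc}, changing the action distribution from $w$ to $w'$ changes such a mixture by at most $K_i\|w-w'\|_1$. With \eqref{eq:min} and the bounds above, this yields
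\[
\|P_t(x)-P_t(x')\|_1\le K_i+\alpha_i\le2d_i,
\qquad
\|P_t(x)-\tilde P_t(x)\|_1\le K_is_t+\alpha_i\sum_{m=0}^{T-1-t}\beta_i^ms_{t+m}.
\]
For $0\le t\le T-2$, write
\[
\Phi(\pmb\tau)_{t+1,i}-\Phi(\tilde{\pmb\tau})_{t+1,i}
=\sum_x\bigl(\tau_{t,i}(x)-\tilde\tau_{t,i}(x)\bigr)P_t(x)+\sum_x\tilde\tau_{t,i}(x)\bigl(P_t(x)-\tilde P_t(x)\bigr).
\]
Applying \eqref{eq:osc} to the first sum, we obtain
\[
\|\Phi(\pmb\tau)_{t+1,i}-\Phi(\tilde{\pmb\tau})_{t+1,i}\|_1
\le d_i\|\tau_{t,i}-\tilde\tau_{t,i}\|_1+K_is_t+\alpha_i\sum_{m=0}^{T-1-t}\beta_i^ms_{t+m}.
\]
Because $\tau_0=\tilde\tau_0$, the right-hand side is the $i$th entry of block $t+1$ of $\mathcal S_T\,\delta(\pmb\tau,\tilde{\pmb\tau})$.
\end{proof}

\end{document}
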